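# The Estimation Risk in Systemic Risk Forecasts Issued During a Crisis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for extreme marginal expected shortfall (MES) forecasts have correct asymptotic coverage on average over all states of the market, but they matter most in a crisis. We determine their coverage conditional on a crisis, in a CCC–GARCH model fitted by quasi-maximum likelihood. Given that current MES lies in the top fraction $\pi$ of its distribution, coverage falls from the nominal level to zero as $\log(1/\pi)$ crosses a sharp threshold. For the usual tuning, the threshold is $n^{1-\kappa\gamma}$ up to logarithmic factors, where $\kappa$ is the tail index of volatility and $\gamma$ the extreme value index of the innovations. At the threshold, the normal limit acquires a shift or a positive stable component. Only the lower confidence limit fails. We also treat the day after a systemic event and days on which the reported forecast is high.

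## 1 Motivation

The MES of Acharya et al. (2017) is the expected loss of an institution given an extreme loss of the system. Hoga (2023) forecasts it by applying the extreme value estimator of Cai et al. (2015) to GARCH residuals, and he derives asymptotic forecast intervals. His main empirical finding is that these intervals are widest during crises, when regulators have the greatest need for them.

This finding presupposes that the intervals are valid in a crisis. The available theory does not show this. Like the results for value-at-risk and expected shortfall (Chan et al., 2007; Hoga, 2019), it averages over all states of the market and says nothing about events of vanishing probability. There is also reason for doubt. Volatility is high because large shocks have just occurred. These shocks belong to the estimation sample, and extreme value estimators use only the largest shocks.

We therefore ask how deep a crisis the intervals can withstand. Theorem 1 gives the answer. Coverage is asymptotically correct whenever the probability of the crisis decays no faster than a power of the sample size $n$, and well beyond that. It breaks down at an explicit critical depth, through the Hill estimator or through the tail average in the MES estimator. In both cases the forecast overstates the risk.

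Two other notions of crisis are less benign. On the day after the systemic event that defines MES, coverage can tend to zero under the conditions of Hoga's theorem (Theorem 2). On days with a high *reported* forecast there is a selection bias, which we compute (Theorem 3).

The closest statistical work concerns conditional forecast inference. Phillips (1979) studies autoregressive forecasts given the last observation. Beutner et al. (2021) justify the usual intervals through their asymptotic equivalence with split-sample intervals. Their statements hold in probability, and so leave rare states open. Han and Lin (2026) study undercoverage under financial stress for conformal intervals, which target a future observation and not a risk measure. We know of no earlier limit theory for estimated risk forecasts conditional on a rare state.

Our proofs borrow a known idea from probability: a large excursion is produced by exponentially tilted increments. See Asmussen (1982) for random walks, and Buraczewski et al. (2016) and Collamore and Mentemeier (2018) for stochastic recursions. We prove the version that we need.

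Section 2 introduces the setting, Section 3 gives the main result and Section 4 its extensions. Section 5 concludes. The proofs are in the Appendices.

## 2 Preliminaries

Limits are taken as $n\to\infty$ unless stated otherwise. The positive constants $c$, $C$ and $\delta$ may change between appearances. We write $x^+=\max\{x,0\}$, and $G$ denotes a standard normal variable with distribution function (d.f.) $\Phi$.

### 2.1 The data-generating process

Let $X_t$ be the loss of the system and $Y_t$ that of an institution. As in the simulations and the application of Hoga (2023), they follow a constant conditional correlation (CCC) GARCH(1,1) model,
$$
Z_t=\sigma_{t,Z}\varepsilon_{t,Z},\qquad \sigma_{t+1,Z}^2=\omega_Z+\alpha_ZZ_t^2+\beta_Z\sigma_{t,Z}^2,\qquad Z\in\{X,Y\}. \tag{1}
$$
The innovations $\varepsilon_t=(\varepsilon_{t,X},\varepsilon_{t,Y})'$ are i.i.d. with marginal d.f.s $F_0$ and $F_1$. Put $U_i(1/s)=F_i^{\leftarrow}(1-s)$ and
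$$
\theta_s=E[\varepsilon_{t,Y}\mid \varepsilon_{t,X}>U_0(1/s)],\qquad \theta_s^+=E[\varepsilon^+_{t,Y}\mid \varepsilon_{t,X}>U_0(1/s)].
$$
Given the past at time $n$, the value-at-risk of $X_{n+1}$ is $\mathrm{VaR}_n(p)=\sigma_{n+1,X}U_0(1/p)$. The MES is the conditional mean of $Y_{n+1}$ given also that $X_{n+1}>\mathrm{VaR}_n(p)$. It equals
$$
\theta_{n,p}=\sigma_{n+1,Y}\,\theta_p .
$$

### 2.2 Model assumptions

**Assumption 1.** The innovations have continuous margins, mean zero, unit variances and finite fourth moments. For $Z\in\{X,Y\}$, the vector $(\omega_Z,\alpha_Z,\beta_Z)$ is an interior point of a compact set $\Theta\subset(0,\infty)^2\times(0,1)$, and $E\log(\alpha_Z\varepsilon_{t,Z}^2+\beta_Z)<0$. The losses are the strictly stationary solution of (1).

**Assumption 2.** The integers $k=k_n$ and levels $p=p_n$ satisfy $k\to\infty$, $k=O(n^{1-\delta})$ and $d_n:=k/(np)\to\infty$. There are positive constants $\gamma_0$, $\gamma=\gamma_1$, $c_0$, $c_1$, $c_2$ such that, uniformly in $s\in(0,3k/n]$,
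$$
U_i(1/s)=c_is^{-\gamma_i}\{1+o(k^{-1/2})\}\quad(i=0,1),\qquad \theta_s^+=c_2s^{-\gamma}\{1+o(k^{-1/2})\}.
$$
Moreover, $\theta_p=\theta_p^+\{1+o(k^{-1/2})\}$, and $F_1(-y)=O(y^{-1/\gamma})$ as $y\to\infty$.

**Assumption 3.** There are a tail copula $R\not\equiv0$ and $\varrho>0$ such that, as $s\downarrow0$,
$$
\sup_{x,y\in[0,2]}\big|s^{-1}P\{1-F_0(\varepsilon_{t,X})\le sx,\ 1-F_1(\varepsilon_{t,Y})\le sy\}-R(x,y)\big|=O(s^{\varrho}).
$$

Assumption 2 says that the extrapolation bias is negligible. This is what the second-order conditions of Cai et al. (2015) and Hoga (2023) serve to ensure. Assumption 3 is weaker than Hoga's Assumption 4. Since $R$ is monotone and homogeneous, $R(1,1)>0$ and
$$
\chi:=\lim_{x\to\infty}R(x,1)\in(0,1].
$$

### 2.3 MES forecast intervals

We observe the losses for $-\ell_n<t\le n$, where $\ell_n/\log n\to\infty$. For $\vartheta\in\Theta$, let $\hat\sigma^2_{t,Z}(\vartheta)$ follow the recursion in (1) with parameter $\vartheta$, started at a fixed positive value. The quasi-maximum likelihood estimator (QMLE) $\hat\vartheta_Z$ minimizes
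$$
\sum_{t=1}^n\big\{Z_t^2/\hat\sigma^2_{t,Z}(\vartheta)+\log\hat\sigma^2_{t,Z}(\vartheta)\big\}
$$
over $\Theta$. Put $\hat\sigma_{t,Z}=\hat\sigma_{t,Z}(\hat\vartheta_Z)$ and $\hat\varepsilon_{t,Z}=Z_t/\hat\sigma_{t,Z}$, with order statistics $\hat\varepsilon_{(1),Z}\ge\dots\ge\hat\varepsilon_{(n),Z}$. Hoga's forecast is $\hat\theta_{n,p}=\hat\sigma_{n+1,Y}\,d_n^{\hat\gamma}\,\hat\theta_{k/n}$, where
$$
\hat\gamma=\frac1k\sum_{i=1}^k\log\frac{\hat\varepsilon_{(i),Y}}{\hat\varepsilon_{(k+1),Y}},\qquad
\hat\theta_{k/n}=\frac1k\sum_{t=1}^n\hat\varepsilon^+_{t,Y}\,1\{\hat\varepsilon_{t,X}>\hat\varepsilon_{(k+1),X}\}.
$$
With $z_\iota=\Phi^{-1}(1-\iota/2)$, his $(1-\iota)$-interval has limits $\hat\theta_{n,p}\exp\{\mp z_\iota\hat\gamma\log(d_n)/\sqrt k\}$. It covers $\theta_{n,p}$ if and only if $|T_n|\le z_\iota$, where
$$
T_n=\frac{\sqrt k}{\hat\gamma\log d_n}\log\frac{\hat\theta_{n,p}}{\theta_{n,p}} .
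$$

## 3 Coverage of MES forecast intervals in a crisis

MES exceeds its own $(1-\pi_n)$-quantile on an event
$$
\mathcal C_n=\{\sigma^2_{n+1,Y}>u_n\},\qquad P(\mathcal C_n)=\pi_n .
$$
We call $\mathcal C_n$ a *crisis* and $L_n=\log(1/\pi_n)$ its *depth*.

Let $A_t=\alpha_Y\varepsilon_{t,Y}^2+\beta_Y$. The convex function $s\mapsto EA_t^{s/2}$ has negative slope at zero and diverges as $s\uparrow1/\gamma$. Hence $EA_t^{\kappa/2}=1$ for a unique $\kappa\in(0,1/\gamma)$. By Kesten (1973) and Goldie (1991, Theorem 4.1), there is a $c_\sigma>0$ such that
$$
H(u):=P(\sigma_{t,Y}^2>u)\sim c_\sigma u^{-\kappa/2},\qquad u\to\infty. \tag{2}
$$
Define
$$
\nu=1-\kappa\gamma,\qquad a=1/\gamma-\kappa,\qquad \mathcal I=E\big[A_t^{\kappa/2}\log A_t^{\kappa/2}\big]>0,\qquad m_n=L_n/\mathcal I .
$$

Proposition 2 below shows that, in a crisis, about the last $m_n$ innovations behave like draws from the tilted law
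$$
Q(B)=E\big[A_t^{\kappa/2}1\{\varepsilon_t\in B\}\big].
$$
Under $Q$ the tail index of $\varepsilon_{t,Y}$ is $a$ instead of $1/\gamma$. The expected number of these draws above a high level $y$ is asymptotically
$$
N_n(y)=m_n\,\nu^{-1}\alpha_Y^{\kappa/2}\,y^{\kappa}\{1-F_1(y)\}.
$$

Two levels matter. The first is the threshold $y_n=U_1(n/k)$ of the Hill estimator. The second is $b_n=\gamma\sqrt k\log(d_n)\,\theta^+_{k/n}$, the size of a single summand of $\hat\theta_{k/n}$ that moves the forecast by one standard error. Put
$$
\lambda_{1,n}=\frac{\kappa}{a}\,\frac{N_n(y_n)}{\sqrt k},\qquad \lambda_{2,n}=N_n(b_n).
$$
By Assumption 2, $\max\{\lambda_{1,n},\lambda_{2,n}\}\asymp L_n/L_n^*$, where the *critical depth* is
$$
L_n^*=(n/k)^{1-\kappa\gamma}\,\min\big\{\sqrt k,\ (\sqrt k\log d_n)^{a}\big\}.
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\log d_n=o(\sqrt k)$ and $a\neq1$. Let $L_n\to\infty$ with*
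$$
k\,L_n^{\max\{1,\,1/(2\nu)\}}=O(n^{1-\delta})\quad\text{for some }\delta>0. \tag{3}
$$
*Then the following hold conditionally on $\mathcal C_n$.*

*(i) If $L_n/L_n^*\to0$, then $T_n\overset{d}{\to}G$, and coverage tends to $1-\iota$.*

*(ii) If $L_n/L_n^*\to\infty$, then $T_n\to+\infty$ in probability, and coverage tends to zero.*

*(iii) Let $\lambda_{1,n}\to\lambda_1<\infty$ and $\lambda_{2,n}\to\lambda_2<\infty$. If $\lambda_2>0$, which forces $a<1$, suppose also that $k^{1/\gamma}(k/n)^\varrho\to0$. Then*
$$
T_n\overset{d}{\longrightarrow}G+\lambda_1+\Xi .
$$
*Here $\Xi=0$ if $\lambda_2=0$. Otherwise $\Xi$ is a positive stable variable, independent of $G$, with*
$$
Ee^{-s\Xi}=\exp\{-\chi\lambda_2\Gamma(1-a)s^a\},\qquad s\ge0.
$$

*(iv) Whatever the behavior of $L_n/L_n^*$, the upper confidence limit remains valid:*
$$
\liminf_{n\to\infty} P(T_n\ge-z_\iota\mid\mathcal C_n)\ge1-\iota/2 .
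$$

*Proof.* See Appendix A. ∎

Part (i) applies whenever $n^{-C}\le\pi_n\to0$, for every $k$ allowed by Assumption 2. It therefore supports the use that Hoga (2023) makes of his intervals. In part (iii), the limiting coverage is strictly below $1-\iota$ unless $\lambda_1=\lambda_2=0$. The shift $\lambda_1$ comes from the Hill estimator, and $\Xi$ comes from $\hat\theta_{k/n}$.

Condition (3) keeps the crisis from disturbing the QMLE. For Hoga's choice $k=\lfloor0.1\log^4n\rfloor$, it allows all depths up to $n^{\min\{1,2\nu\}-\delta}$, whereas $L_n^*=n^{\nu+o(1)}$. All three regimes then occur, and the extra condition in (iii) holds automatically. The same is true when $k$ is a sufficiently small power of $n$.

**Remark 1.** Parts (i)–(iii) also hold conditionally on $u_n<\sigma_{n+1,Y}^2\le Cu_n$, for any fixed $C>1$. This event is the difference of two crises of asymptotically equal depth. By (2), it has a positive limiting share of the probability of $\mathcal C_n$.

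**Example 1.** Let $\gamma=1/5$. If $\alpha_Y+\beta_Y=1$, then $\kappa=2$ and $a=3$. The critical depth is $n^{3/5}k^{-1/10}$, and the critical limit is a shifted normal.

Hoga's simulations use $\alpha_Y=0.1$, $\beta_Y=0.85$ and a Burr(0.25, 20) margin with $E\varepsilon_{t,Y}^4\approx1.85$. Then $EA_t^2\approx0.91<1$, so that $4<\kappa<5$ and $a<1$. With his $k$ and $p=1/n$, the critical depth is $o(n^{1/5})$ and the critical limit is $G+\Xi$.

## 4 Extensions

### 4.1 The day after a systemic event

Consider the event $\mathcal E_n=\{X_n>\mathrm{VaR}_{n-1}(\pi_n)\}$. For $\pi_n=p$, it says that the event defining MES has just occurred. Let $W\ge0$ be independent of $G$, with $P(W>w)=R(1,w^{-1/\gamma})$ for $w>0$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\log d_n=o(\sqrt k)$. Let $p\le\pi_n\to0$, $k\pi_n^{-1/2}=O(n^{1-\delta})$ and $U_1(1/\pi_n)/b_n\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then $T_n\overset{d}{\to}G+\lambda W$ conditionally on $\mathcal E_n$. If $\lambda=\infty$, then*
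$$
\limsup_{n\to\infty} P(|T_n|\le z_\iota\mid\mathcal E_n)\le(1-\iota)P(W=0).
$$

*Proof.* See Appendix E. ∎

For $\pi_n=p$, coverage is thus asymptotically correct if and only if $d_n^\gamma=o(\sqrt k\log d_n)$. This holds for $p=1/n$. It fails for Hoga's $k$ and $p=n^{-q}$ with $1<q<2$, although his unconditional theorem permits this choice. His Assumption 4 implies $P(W=0)=0$, so coverage then tends to zero.

### 4.2 Days with a high forecast

A regulator observes $\hat\theta_{n,p}$ and may act only when it is large. For this case we relax the condition $\log d_n=o(\sqrt k)$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\log(d_n)/\sqrt k\to\zeta\in[0,\infty)$. Then $T_n\overset{d}{\to}G$ unconditionally, but for every real $x$,*
$$
\lim_{v\to\infty}\lim_{n\to\infty}P\big(T_n\le x\mid\hat\theta_{n,p}>v\,\theta_p\big)=\Phi(x-\kappa\gamma\zeta).
$$

*Proof.* See Appendix E. ∎

The customary condition $\zeta=0$ is therefore not needed for average coverage. It is necessary and sufficient for correct coverage on days with a high forecast. The effect is a selection bias of the kind discussed by Efron (2011).

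Since $\kappa\gamma<1$, the bias is at most $\zeta$ standard errors, whatever the GARCH parameters. In Hoga's application, $k=d_n=227$ and $\log(d_n)/\sqrt k\approx0.36$. For $\zeta=0.36$, the limiting probability that MES lies below the 95% interval is between 2.5% and 5.5%, depending on $\kappa\gamma$.

### 4.3 Restoring coverage

Following the sample splitting of Beutner et al. (2021), compute the QMLE, $\hat\gamma$ and $\hat\theta_{k/n}$ from the dates $t\le n-g_n$ only. Replace $n$ by $n-g_n$ in $d_n$, but run the volatility recursion up to $n+1$. Let $T_n'$ be the resulting statistic.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $1\le g_n\le n/3$. Then $T_n'\overset{d}{\to}G$ conditionally on $\mathcal C_n$, provided that $L_n\to\infty$ and $\limsup L_n/g_n<\mathcal I$. The same limit holds conditionally on $\mathcal E_n$, for every sequence $\pi_n\in(0,1)$.*

*Proof.* See Appendix E. ∎

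On the log scale, the split interval has asymptotically the same length as the original one has in normal times. It can nevertheless withstand depths of order $n$.

## 5 Conclusion

MES forecast intervals keep their coverage in a crisis up to a critical depth, which is governed by the gap between the tail indices of innovations and volatility. Beyond that depth the forecasts are too high, so the upper confidence limit can still be used. Leaving the latest observations out of the estimation sample restores two-sided coverage.

Our results are asymptotic, and we have not studied finite samples. They concern GARCH(1,1) margins with finite fourth moments. The boundary case $a=1$ remains open. So do the depths excluded by (3), where the QMLE may itself break down.

# Appendices

We abbreviate "with probability approaching one" to w.p.a. 1.

## A Proof of Theorem 1

The proof uses Propositions 2–4. A *spliced sample* is built from an i.i.d. sequence $(\varepsilon_t^\circ)_{t\le n}$ with the original law and an independent *block* $(\tau,\eta_1,\dots,\eta_\tau)$. Its innovations are
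$$
\varepsilon_t=\varepsilon_t^\circ\quad(t\le n-\tau),\qquad \varepsilon_{n+1-j}=\eta_j\quad(1\le j\le\tau).
$$
We call the former dates *ordinary*. All spliced samples below have laws that are absolutely continuous with respect to $P$. Hence, almost surely, there are no ties and $\varepsilon_{t,Y}=F_1^{\leftarrow}(F_1(\varepsilon_{t,Y}))$.

To describe a crisis, reverse time by setting $\eta_j=\varepsilon_{n+1-j}$ for all $j\geq1$, and put
$$
\Pi_j=\prod_{i=1}^j(\alpha_Y\eta_{i,Y}^2+\beta_Y),\qquad S_j=\omega_Y\sum_{i=0}^j\Pi_i,\qquad \tau=\inf\{j\ge1:S_j>u_n\}.
$$
Let $P_n=P(\cdot\mid\mathcal C_n)$. Let $\tilde P_n$ be the law of the spliced sample whose block comes from i.i.d. draws $\eta_j\sim Q$, stopped at $\tau$.

**Proposition 2.** *Suppose Assumptions 1–2 hold.*

*(i) Under $P_n$, the innovations form a spliced sample with block $(\tau,\eta_1,\dots,\eta_\tau)$.*

*(ii) If $u_n\to\infty$, then $P_n$ is contiguous with respect to $\tilde P_n$.*

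*(iii) If $u_n\to\infty$, there are integers $m^\pm\sim m_n$ with $\tilde P_n(m^-\le\tau\le m^+)\to1$. Moreover, the total variation distance between the $P_n$-law of $(\eta_1,\dots,\eta_{m^-})$ and $Q^{\otimes m^-}$ tends to zero.*

*Proof.* See Appendix B. ∎

Let $J=\lceil\log^2n\rceil$. We use two conditions on a spliced sample.

**(C1)** W.p.a. 1, for each $Z\in\{X,Y\}$, any $J$ consecutive dates in $\{1,\dots,n\}$ include one with $\varepsilon_{t,Z}^2\ge1/2$.

**(C2)** $\sum_{j\le\tau}(1+\|\eta_j\|^2)=O_P(n^{1-\delta}/k)$ for some $\delta>0$.

Under (C2), $\tau k/n=o_P(1)$. So w.p.a. 1 none of the discarded $\varepsilon_t^\circ$, $t>n-\tau$, has a component above its $(1-2k/n)$-quantile. Sums over exceedances at ordinary dates may therefore be treated as sums over a full i.i.d. sample of size $n$. We do so without further comment.

**Proposition 3.** *Under Assumptions 1–2, (C1) and (C2),*
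$$
\max_{1\le t\le n+1}|\hat\sigma_{t,Z}/\sigma_{t,Z}-1|=o_P(k^{-1/2}),\qquad Z\in\{X,Y\}.
$$

*Proof.* See Appendix C. ∎

Let $v_t=(n/k)\{1-F_1(\varepsilon_{t,Y})\}$, and define $v_t^\circ$ likewise. Let $\hat x$ be the $(k+1)$th smallest of $v_1,\dots,v_n$. With $\psi_x(v)=\{\log(x/v)-1\}1\{v<x\}$, put
$$
B_n(x)=k^{-1/2}\sum_{t=1}^n\psi_x(v_t^\circ),\qquad G_n=B_n(1),\qquad \Psi_n(x)=\sum_{t=n-\tau+1}^n\psi_x(v_t).
$$
Note that $G_n$ is independent of the block. Finally, put
$$
s_n=\frac{\gamma\log d_n}{\sqrt k},\qquad f_n(x)=\frac{\log(1+s_nx)}{s_n},\qquad D_n=\frac1{s_n}\log\frac{\hat\theta_{k/n}}{\theta^+_{k/n}}.
$$

**Proposition 4.** *Suppose Assumptions 1–2, (C1) and (C2) hold.*

*(i) We have $(\hat\gamma/\gamma)T_n=\sqrt k(\hat\gamma/\gamma-1)+D_n+o_P(1)$.*

*(ii) We have*
$$
\sqrt k(\hat\gamma/\gamma-1)=B_n(\hat x)+k^{-1/2}\Psi_n(\hat x)+o_P(1).
$$
*Here $B_n(\hat x)=O_P(1)$ and $G_n\overset{d}{\to}G$. If $\hat x\overset{P}{\to}1$, then $B_n(\hat x)=G_n+o_P(1)$.*

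*(iii) Let $\sqrt k=o(h_n)$ and $h_n=o(k)$. Suppose that the number of $j\le\tau$ with $\eta_{j,X}>U_0(n/(2k))$ is $o_P(h_n)$. Put*
$$
\Sigma_l^\pm=b_n^{-1}\sum_{j\le l}\eta_{j,Y}^+\,1\{\eta_{j,X}>U_0(n/(k\pm h_n))\}.
$$
*Then, for some $\Delta_n=O_P\big(h_n/(\sqrt k\log d_n)\big)$,*
$$
f_n(\Sigma_\tau^-)-\Delta_n\le D_n\le f_n(\Sigma_\tau^+)+\Delta_n .
$$

*Proof.* See Appendix D. ∎

**Proof of Theorem 1.** By Proposition 2(ii), statements in probability may be proved under $\tilde P_n$, and we do so. By Proposition 2(iii), a sum of nonnegative terms over the block lies w.p.a. 1 between the corresponding sums over $m^-$ and $m^+$ i.i.d. draws from $Q$.

*Step 1: the tilted law.* Assumption 2 gives $P(A_t^{\kappa/2}>x)\le Cx^{-1/(\kappa\gamma)}$. Hence, for any event $B$ concerning one innovation,
$$
Q(B)\le\int_0^\infty\min\{P(B),Cx^{-1/(\kappa\gamma)}\}\,dx\le CP(B)^\nu. \tag{A.1}
$$
Since $A_t\ge\alpha_Y\varepsilon_{t,Y}^2$ and $R(1,1)>0$, we have for small $s$ that
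$$
Q\{\varepsilon_X>U_0(1/s),\ \varepsilon_Y>U_1(1/s)\}\ge cs^\nu. \tag{A.2}
$$
Integration by parts shows that, as $y\to\infty$ and uniformly in $B$,
$$
Q(\varepsilon_Y>y,B)=\{1+o(1)\}\,\alpha_Y^{\kappa/2}y^\kappa\Big[P(\varepsilon_Y>y,B)+\int_1^\infty\kappa w^{\kappa-1}P(\varepsilon_Y>yw,B)\,dw\Big]. \tag{A.3}
$$
In particular, $m_nQ(\varepsilon_Y>y)\sim N_n(y)$ and $Q(\varepsilon_Y>y)\sim cy^{-a}$. Write $N=N_n(y_n)\asymp m_n(k/n)^\nu$. Then
$$
m_nQ(v_t<x)=Nx^\nu\{1+o(1)\}\quad\text{uniformly in }x\in(0,2]. \tag{A.4}
$$

*Step 2: conditions (C1) and (C2).* The event $\varepsilon_Z^2\ge1/2$ has positive probability under both $P$ and $Q$. Among $n$ i.i.d. draws from either law, a run of $\lfloor J/2\rfloor$ failures therefore has probability at most $ne^{-cJ}\to0$. This gives (C1).

By (A.1) and the finite fourth moments, $Q(\|\varepsilon\|^2>x)\le Cx^{-2\nu}$. For $0<q<\min\{1,2\nu\}$ it follows that
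$$
\sum_{j\le m^+}(1+\|\eta_j\|^2)\le\Big\{\sum_{j\le m^+}(1+\|\eta_j\|^2)^q\Big\}^{1/q}=O_P(m_n^{1/q}).
$$
Taking $q$ close to $\min\{1,2\nu\}$ and using (3) gives (C2).

*Step 3: the Hill estimator.* Let $x_n\in(0,1)$ solve $kx+Nx^\nu=k$, and put $K_n=Nx_n^\nu$. Considering $x_n\ge1/2$ and $x_n<1/2$ separately shows that $K_n\asymp\min\{k,N\}$. If $N=o(k)$, then $x_n\to1$ and $K_n\sim N$.

Fix $z\in(0,2]$. By (A.4) and Chebyshev's inequality,
$$
\sum_{t>n-\tau}1\{v_t<x_nz\}=K_nz^\nu+o_P(K_n+\sqrt k),
$$
$$
\sum_{t>n-\tau}\log^+\frac{x_nz}{v_t}=\frac{K_nz^\nu}{\nu}+o_P(K_n+\sqrt k),
$$
because the corresponding sums over $m^\pm$ draws have variance $O(K_n)$. The total number of $v_t<x_nz$ is thus $kx_nz+K_nz^\nu+o_P(k)$. Its leading part is at least $kz^\nu$ for $z>1$ and at most $kz^\nu$ for $z<1$. Hence $\hat x/x_n\overset{P}{\to}1$.

Both displayed sums are monotone in $z$, so they may be evaluated at $z=\hat x/x_n$. As $1/\nu-1=\kappa/a$, Proposition 4(ii) gives
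$$
\sqrt k\Big(\frac{\hat\gamma}{\gamma}-1\Big)=B_n(\hat x)+\Big\{\frac\kappa a+o_P(1)\Big\}\frac{K_n}{\sqrt k}+o_P(1). \tag{A.5}
$$

By (A.1), the block contains $O_P(N)$ dates with $\eta_{j,X}>U_0(n/(2k))$. Passing to subsequences, it suffices to treat the three cases in Steps 4–6.

*Step 4: $N=O(\sqrt k)$.* Choose $h_n$ with $\sqrt k=o(h_n)$ and $h_n=o(\sqrt k\log d_n)$. Then $\hat x\overset{P}{\to}1$ and $\hat\gamma\overset{P}{\to}\gamma$. Proposition 4 and (A.5) yield
$$
f_n(\Sigma^-_{m^-})+o_P(1)\le\frac{\hat\gamma}{\gamma}T_n-G_n-\lambda_{1,n}\le f_n(\Sigma^+_{m^+})+o_P(1). \tag{A.6}
$$
As $f_n\ge0$, this proves (iv) in the present case. Also, $f_n$ is increasing, and $f_n(x)\to x$ locally uniformly because $s_n\to0$.

Suppose that $\lambda_{2,n}\to\infty$. Apply (A.2) with $s=1-F_1(b_n)=o(k/n)$. The number of summands of $\Sigma^-_{m^-}$ that exceed one is binomial with mean at least $c\lambda_{2,n}$. Therefore $\Sigma^-_{m^-}\overset{P}{\to}\infty$, and so $T_n\overset{P}{\to}\infty$.

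Suppose next that the conditions of (iii) hold. Put
$$
M_n^\pm(x)=m_nQ\{\varepsilon_Y>b_nx,\ \varepsilon_X>U_0(n/(k\pm h_n))\}.
$$
For i.i.d. draws from $Q$ and $s>0$,
$$
E\exp(-s\Sigma^\pm_{m^\pm})=\Big\{1-\frac1{m_n}\int_0^\infty se^{-sx}M_n^\pm(x)\,dx\Big\}^{m^\pm}. \tag{A.7}
$$
By Step 1,
$$
M_n^\pm(x)\le C\min\{N,\lambda_{2,n}x^{-a}\},\qquad \lambda_{2,n}\asymp N(y_n/b_n)^a .
$$
If $a>1$, the integral in (A.7) is therefore $O(Ny_n/b_n)=O(1/\log d_n)=o(1)$. If $a<1$ and $\lambda_2=0$, it is $O(\lambda_{2,n})=o(1)$.

Now let $a<1$ and $\lambda_2>0$. For fixed $x>0$, put $e_n=n\{1-F_1(b_nx)\}/(k\pm h_n)$. Since $b_n/y_n\asymp\sqrt k\log d_n=o(k)$, we have $ck^{-1/\gamma}\le e_n\to0$. Assumption 3 and the extra condition in (iii) give
$$
P\{\varepsilon_X>U_0(n/(k\pm h_n))\mid\varepsilon_Y>b_nx\}=\frac{R(1,e_n)+O((k/n)^\varrho)}{e_n}=R(1/e_n,1)+o(1)\to\chi .
$$
By (A.3) and dominated convergence, $M_n^\pm(x)\to\chi\lambda_2x^{-a}$. By dominated convergence again, the integral in (A.7) tends to $\chi\lambda_2\Gamma(1-a)s^a$.

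In each case, $\Sigma^-_{m^-}$ and $\Sigma^+_{m^+}$ both converge in distribution to $\Xi$. They are ordered, so their difference is $o_P(1)$. Hence (A.6) gives
$$
T_n=G_n+\lambda_1+\Sigma^-_{m^-}+o_P(1).
$$
By contiguity, this also holds under $P_n$. By Proposition 2(iii), $\Sigma^-_{m^-}$ has the limit $\Xi$ under $P_n$ as well. W.p.a. 1 it is a function of the block, which is independent of $G_n$. This proves (iii), and (i) is the special case $\lambda_1=\lambda_2=0$.

*Step 5: $N/\sqrt k\to\infty$ and $N=o(k)$.* Choose $h_n$ with $N=o(h_n)$ and $h_n=o(\min\{k,N\log d_n\})$. Proposition 4(iii) gives $D_n\ge-o_P(N/\sqrt k)$. Together with (A.5) and Proposition 4(i), this shows that $\hat\gamma\overset{P}{\to}\gamma$ and $T_n\overset{P}{\to}\infty$.

*Step 6: $\liminf N/k>0$.* By (A.5), $c\le\hat\gamma-\gamma\le C$ w.p.a. 1. Put $s=zx_nk/n$ for a small fixed $z>0$. By (A.1), the number of dates with $\varepsilon_{t,X}>U_0(1/(2s))$ is at most
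$$
2zx_nk+Cz^\nu K_n+o_P(k),
$$
which is less than $k$ w.p.a. 1. By Proposition 3 and Assumption 2, every date with $\varepsilon_{t,X}>U_0(1/s)$ then enters $\hat\theta_{k/n}$.

By Assumption 3 and (A.2), at least $cz(x_nk+K_n)-o_P(k)=czk-o_P(k)$ of these dates also have $\varepsilon_{t,Y}>U_1(1/s)\ge y_n$. So $\hat\theta_{k/n}\ge c\,\theta^+_{k/n}$ w.p.a. 1, and thus $D_n\ge-C\sqrt k/\log d_n$. Proposition 4(i) again gives $T_n\overset{P}{\to}\infty$.

Steps 4–6 together prove (ii) and (iv). ∎

## B Proof of Proposition 2

Write $u=u_n$ and drop the index $Y$. Iterating (1) gives
$$
\sigma^2_{n+1}=S_{j-1}+\Pi_j\sigma^2_{n+1-j},\qquad S_j\uparrow\sigma_{n+1}^2\ \text{ as }j\to\infty. \tag{B.1}
$$

(i) By (B.1), $\mathcal C_n=\{\tau<\infty\}$. Moreover, $\tau$ is a stopping time for the i.i.d. sequence $(\eta_j)$. Given $\tau<\infty$, the variables $\eta_{\tau+1},\eta_{\tau+2},\dots$ are therefore i.i.d. with the original law and independent of the block.

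(ii) Under $Q$, the law of large numbers gives $j^{-1}\log S_j\to2\mathcal I/\kappa>0$ almost surely, so $\tau$ is finite. The density of $P_n$ with respect to $\tilde P_n$ is $\Pi_\tau^{-\kappa/2}/H(u)$. By (2), it is at most $C\epsilon^{-\kappa/2}$ on $\{\Pi_\tau\ge\epsilon u\}$.

Let $M$ be a median of the stationary law of $\sigma_t^2$. If $\Pi_\tau<\epsilon u$ and $\sigma^2_{n+1-\tau}\le M$, then (B.1) gives $\sigma_{n+1}^2\le u(1+\epsilon M)$. By (i), the second of these events is independent of the first and has probability at least $1/2$. Hence
$$
P_n(\Pi_\tau<\epsilon u)\le2\Big\{1-\frac{H(u(1+\epsilon M))}{H(u)}\Big\}\to2\{1-(1+\epsilon M)^{-\kappa/2}\}.
$$
The limit vanishes as $\epsilon\downarrow0$, which proves contiguity.

(iii) By (2), $m_n\sim\kappa\log(u)/(2\mathcal I)$. The law of large numbers and a diagonal argument give integers $m^\pm\sim m_n$ such that, w.p.a. 1 under $Q$,
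$$
S_{m^-}\le u/\log u\qquad\text{and}\qquad S_{m^+}>u .
$$
This proves the first claim. For $j=m^-$, (B.1) shows that the $P_n$-law of $(\eta_1,\dots,\eta_j)$ has density
$$
\Pi_j^{-\kappa/2}\,\frac{H\big((u-S_{j-1})/\Pi_j\big)}{H(u)}
$$
with respect to $Q^{\otimes j}$. By (2), this density tends to one uniformly on $\{S_j\le u/\log u\}$. That set has probability tending to one under $Q^{\otimes j}$, so the total variation distance tends to zero. ∎

## C Proof of Proposition 3

Moment bounds for the losses are of no use in a crisis. As Jensen and Rahbek (2004) do for explosive GARCH processes, we work with ratios of volatilities instead.

Fix $Z$, let $\vartheta_0=(\omega_0,\alpha_0,\beta_0)$ be its true parameter, and put
$$
r_t(\vartheta)=\frac{\hat\sigma_t^2(\vartheta)}{\sigma_t^2},\qquad w_t=\frac{\beta_0\sigma_t^2}{\sigma_{t+1}^2}\in(0,1),\qquad \xi_t(\vartheta)=\frac{\omega+\alpha Z_t^2}{\omega_0+\alpha_0Z_t^2}.
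$$
Then
$$
r_{t+1}=(1-w_t)\xi_t+w_t(\beta/\beta_0)r_t .
$$
On $\Theta$ we have $\xi_t\ge c$ and $|\xi_t-1|\le C\|\vartheta-\vartheta_0\|$. If $\varepsilon_{t,Z}^2\ge1/2$, then $w_t\le\rho:=\beta_0/(\beta_0+\alpha_0/2)<1$.

The recursion gives $r_{t+1}\ge c\min\{1,r_t\}$ for all $t$. It also gives $r_{t+1}\ge c(1-\rho)$ whenever $\varepsilon_{t,Z}^2\ge1/2$. On the event in (C1), therefore,
$$
\inf_{\vartheta\in\Theta}\log r_t(\vartheta)\ge-CJ,\qquad J<t\le n. \tag{C.1}
$$

Next let $\|\vartheta-\vartheta_0\|\le\epsilon_n$, where $J\epsilon_n\to0$. The recursion gives
$$
|r_{t+1}-1|\le C\epsilon_n+(1+C\epsilon_n)w_t|r_t-1|.
$$
On the event in (C1), and for large $n$, the product of any $j$ consecutive factors $(1+C\epsilon_n)w_t$ is at most $2\{(1+\rho)/2\}^{\lfloor j/J\rfloor}$. These bounds sum to $O(J)$.

At $t=1$, only ordinary dates are involved as long as $\tau\le n$. The stationary filter $\sum_{j\ge0}\beta^j(\omega+\alpha Z_{-j}^2)$ is almost surely Lipschitz near $\vartheta_0$. The effect of the starting value is $O_P(e^{-c\ell_n})=o_P(1/n)$. So $|r_1-1|=O_P(\epsilon_n+1/n)$ uniformly, and iteration yields
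$$
\sup_{\|\vartheta-\vartheta_0\|\le\epsilon_n}\ \max_{1\le t\le n+1}|r_t(\vartheta)-1|=O_P(J\epsilon_n+1/n). \tag{C.2}
$$

The QMLE minimizes $\sum_{t=1}^nq_t(\vartheta)$, where $q_t=\varepsilon_{t,Z}^2/r_t+\log r_t$. For a stationary sample of size $l\to\infty$, the proofs of Theorems 2.1 and 2.2 in Francq and Zakoïan (2004) give the following facts under Assumption 1:

- Starting values change the criterion by $O_P(1)$, uniformly on $\Theta$.
- Outside any ball around $\vartheta_0$, the criterion exceeds its value at $\vartheta_0$ by at least $cl$ w.p.a. 1.
- On a small ball, the eigenvalues of its Hessian are at least $cl$ w.p.a. 1.
- Its gradient at $\vartheta_0$ is $O_P(\sqrt l)$.

A Taylor expansion then gives, uniformly on $\Theta$,
$$
\sum_{t=1}^{l}\{q_t(\vartheta)-q_t(\vartheta_0)\}\ge cl\|\vartheta-\vartheta_0\|^2-O_P(1). \tag{C.3}
$$
This applies to the ordinary dates, because $l=n-\tau$ is independent of $(\varepsilon_t^\circ)$ and exceeds $n/2$ w.p.a. 1.

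For the dates in the block, (C.1) gives $q_t(\vartheta)\ge-CJ$. Also, (C.2) with $\epsilon_n=0$ gives $q_t(\vartheta_0)\le2\varepsilon_{t,Z}^2+1$ for all these dates w.p.a. 1. Since $\hat\vartheta$ minimizes the full criterion, (C2) implies
$$
cn\|\hat\vartheta-\vartheta_0\|^2\le O_P(1)+CJ\sum_{j\le\tau}(1+\|\eta_j\|^2)=O_P(Jn^{1-\delta}/k)
$$
for some small $\delta>0$. The claim follows from (C.2) with $\epsilon_n=n^{-\delta/3}k^{-1/2}$. ∎

## D Proof of Proposition 4

By Proposition 3, the residuals equal the innovations up to factors $1+o_P(k^{-1/2})$, uniformly in $t$. The same then holds for their positive order statistics.

(i) We have
$$
\log\frac{\hat\theta_{n,p}}{\theta_{n,p}}=(\hat\gamma-\gamma)\log d_n+\log\frac{\hat\theta_{k/n}}{\theta^+_{k/n}}+\log\frac{\hat\sigma_{n+1,Y}}{\sigma_{n+1,Y}}+\log\frac{d_n^\gamma\theta^+_{k/n}}{\theta_p}.
$$
The last two terms are $o_P(k^{-1/2})$, by Proposition 3 and Assumption 2. Divide by $s_n$.

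(ii) More than $k$ ordinary dates have $v_t<2$ w.p.a. 1, so $\hat x<2$ w.p.a. 1. By Assumption 2,
$$
\hat\gamma=\frac\gamma k\sum_{t=1}^n\log^+(\hat x/v_t)+o_P(k^{-1/2}).
$$
Exactly $k$ of the $v_t$ lie below $\hat x$, which gives the stated expansion.

Let $V_n(x)=k^{-1/2}(\#\{1\le t\le n:v_t^\circ<x\}-kx)$. Then
$$
B_n(x)=\int_0^xV_n(v)\,\frac{dv}{v}-V_n(x).
$$
The process $V_n$ converges weakly to a Brownian motion in the norm $\sup_{0<x\le2}x^{-1/4}|\cdot|$ (Einmahl et al., 2006, Proposition 3.1). So $B_n$ converges weakly, in the uniform norm on $(0,2]$, to a process with continuous bounded paths. Its value at $1$ is standard normal, as $\int_0^1(\log v+1)^2dv=1$. The remaining claims follow.

(iii) The number of dates with $\varepsilon_{t,X}>U_0(n/(k\pm h_n/2))$ is $k\pm h_n/2+o_P(h_n)$. So the $(k+1)$th largest $\varepsilon_{t,X}$ lies between these two levels w.p.a. 1. By Assumption 2, replacing $h_n/2$ with $h_n$ changes each level by a relative amount of exact order $h_n/k$. This dominates the residual error. Hence, w.p.a. 1 and for all $t$,
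$$
1\Big\{\varepsilon_{t,X}>U_0\Big(\frac n{k-h_n}\Big)\Big\}\le1\{\hat\varepsilon_{t,X}>\hat\varepsilon_{(k+1),X}\}\le1\Big\{\varepsilon_{t,X}>U_0\Big(\frac n{k+h_n}\Big)\Big\}.
$$

Multiply by $\varepsilon_{t,Y}^+$ and sum over $t$. In the two bounds, the block contributes $b_n\Sigma_\tau^\pm=k\theta^+_{k/n}s_n\Sigma_\tau^\pm$. The ordinary dates contribute a sum with mean
$$
(k\pm h_n)\theta^+_{(k\pm h_n)/n}=k\theta^+_{k/n}\{1+O(h_n/k)\}.
$$
The calculation in (A.1) gives $E[\varepsilon_Y^21_B]\le CP(B)^{1-2\gamma}$, so this sum has variance $O(k(\theta^+_{k/n})^2)$. Consequently, $\hat\theta_{k/n}/\theta^+_{k/n}$ lies between the two quantities
$$
(1+s_n\Sigma_\tau^\pm)\{1+O_P(h_n/k)\}.
$$
Take logarithms and divide by $s_n$. ∎

## E Proofs for Section 4

**Proof of Theorem 2.** We have $\mathcal E_n=\{\varepsilon_{n,X}>U_0(1/\pi_n)\}$. Given $\mathcal E_n$, the innovations thus form a spliced sample with $\tau=1$. Condition (C1) holds as in Step 2 of Appendix A. Condition (C2) holds because $E[\|\varepsilon_n\|^4\mid\mathcal E_n]\le C/\pi_n$. Clearly $\hat x\overset{P}{\to}1$.

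Since $P(v_n<x\mid\mathcal E_n)\le xk/(n\pi_n)\le xd_n$, we have
$$
|\Psi_n(\hat x)|\le\log d_n+O_P(1)=o_P(\sqrt k).
$$
Apply Proposition 4 with $h_n$ as in Step 4. Then $\hat\gamma\overset{P}{\to}\gamma$, and $(\hat\gamma/\gamma)T_n-G_n$ lies between $f_n(\Sigma_1^-)$ and $f_n(\Sigma_1^+)$ up to $o_P(1)$. By Assumptions 2–3, $\varepsilon_{n,Y}^+/U_1(1/\pi_n)\overset{d}{\to}W$ given $\mathcal E_n$.

If $\lambda=0$, then $\Sigma_1^\pm=o_P(1)$. If $\lambda>0$, then $\pi_n=o(k/n)$, so that $\Sigma_1^\pm=\varepsilon_{n,Y}^+/b_n$ for large $n$. This proves the claim for finite $\lambda$.

For $\lambda=\infty$, condition on $\varepsilon_n$, which is independent of $G_n$. On $\{\varepsilon^+_{n,Y}>wU_1(1/\pi_n)\}$, the shift $f_n(\Sigma_1^\pm)$ diverges. On the complement, use $P(|G+x|\le z_\iota)\le1-\iota$ for every $x$. The upper limit of the coverage is thus at most $(1-\iota)P(W\le w)$. Let $w\downarrow0$. ∎

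**Proof of Theorem 3.** Fix $u\ge0$ and condition on $\sigma_{n+1,Y}^2>u$. By Proposition 2(i), the innovations form a spliced sample whose block has a law that does not depend on $n$. So (C1) and (C2) hold, and w.p.a. 1 the block contains no exceedance of a $(1-2k/n)$-quantile. Proposition 4 gives $\hat\gamma\overset{P}{\to}\gamma$ and $T_n=G_n+o_P(1)$.

As $u$ is arbitrary, $(T_n,\sigma_{n+1,Y})\overset{d}{\to}(G,\sigma)$ unconditionally, where $\sigma$ has the stationary law and is independent of $G$. Therefore
$$
(T_n,\hat\theta_{n,p}/\theta_p)\overset{d}{\longrightarrow}(G,\sigma e^{\gamma\zeta G}).
$$
The law of $\sigma$ is continuous, because $\sigma_{t+1,Y}^2=\omega_Y+A_t\sigma_{t,Y}^2$. So the inner limit in the theorem is the d.f. with density proportional to
$$
e^{-x^2/2}\,H(v^2e^{-2\gamma\zeta x})/H(v^2).
$$
By (2), the ratio tends to $e^{\kappa\gamma\zeta x}$ as $v\to\infty$, and it is bounded by $Ce^{\kappa\gamma\zeta x}$ for $v\ge1$. Dominated convergence completes the proof. ∎

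**Proof of Proposition 1.** In both cases the innovations form a spliced sample that satisfies (C1) and has $\tau\le g_n$ w.p.a. 1. For $\mathcal C_n$, this follows from Proposition 2 and the first part of Step 2 in Appendix A.

On $\{\tau\le g_n\}$, the QMLE, $\hat\gamma$ and $\hat\theta_{k/n}$ are computed from an ordinary sample of size $n-g_n$. Proposition 4(ii)–(iii), applied to that sample with an empty block, gives $\sqrt k(\hat\gamma/\gamma-1)\overset{d}{\to}G$ and $D_n=o_P(1)$.

By (C.3), the QMLE is $\sqrt n$-consistent. The bound (C.2) uses only (C1) and $\tau\le n$. With $\epsilon_n=n^{-1/2}\log n$, it gives $\hat\sigma_{n+1,Y}/\sigma_{n+1,Y}=1+o_P(k^{-1/2})$. The decomposition in the proof of Proposition 4(i) now yields $T_n'\overset{d}{\to}G$. ∎
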